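\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\bkappa}{{\bm\kappa}}
\newcommand{\bphi}{{\bm\phi}}
\newcommand{\bw}{{\bm w}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newenvironment{hypothesis}[1]
{\begin{enumerate}[label={\sf(\textbf{#1})},leftmargin=3.5em]}
{\end{enumerate}}

\begin{document}

\title{Time series prediction with stable autoregressive filters:
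conditional lower bounds on the numerical cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of forecasting a Causal Bernoulli Shift from $T$ observations
with stable autoregressive filters of order $d$. For the absolute loss,
Sanchez-Perez aggregated these filters into a Gibbs predictor and bounded the
number of Monte Carlo iterations by a quantity exponential in $T$. We show that,
for bounded data and $d\leq\log T$, $T^{O(d)}$ operations suffice. Under the
randomised exponential time hypothesis, every algorithm needs $T^{\Omega(d)}$
operations in the worst case, when $d=\lfloor\log T\rfloor$ or $d$ is a large
fixed multiple of four. This holds at any accuracy $T^{-\alpha}$ for
approximating the Gibbs predictor, for sampling the Gibbs measure, and for
finding a nearly optimal stable filter. We then classify the convex losses of
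polynomial growth. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a stable
filter meeting an oracle inequality can be computed in polynomial time, for all
orders and all bounded shifts of finite memory, if and only if the loss is
quadratic. The lower bounds concern stationary processes in general, not
well-specified autoregressions.
\end{abstract}

\section{Introduction}

A real stationary time series is often forecast by a linear function of its last
$d$ values, whose coefficients are required to be those of a stable
autoregression. This requirement keeps iterated forecasts from growing
exponentially. Bayesian analyses build it into the prior \cite{Chib,Heaps}, and
it can serve to control the complexity of the model \cite{MSS}. With the
quadratic loss it costs nothing, because the Yule--Walker solution is always
stable. With the absolute loss the unconstrained fit may be unstable, and several
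remedies have been proposed in speech processing \cite{DS,Giacobello}. Our aim is
to find out how much computation the requirement really demands.

Aggregation settles the statistical side of the problem. The Gibbs predictor
satisfies oracle inequalities for Causal Bernoulli Shifts (CBS), a wide class of
processes which need not be autoregressive \cite{AW,ALW}. Sanchez-Perez
\cite{SP} included in such an inequality the number of Markov chain Monte Carlo
(MCMC) iterations used to compute the predictor. His case study takes the
absolute loss and a prior on the stable filters of order at most
$\lfloor\log T\rfloor$. The resulting bound on the number of iterations is
exponential in $T$. He singled this out as the weak point of the method and
suggested looking for a better proposal, for instance of Langevin type.

Our first result determines how much can be gained. We keep the predictors, loss,
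prior and temperature of that case study, and let the data be any CBS with fixed
Lipschitz coefficients and bounds. A simple sampler then needs $T^{O(d)}$
iterations. Under the randomised exponential time hypothesis, no algorithm of any
kind improves on this by more than a constant factor in the exponent, when
$d=\lfloor\log T\rfloor$ or $d$ is a large fixed multiple of four
(Theorem~\ref{thm:cost}). For the order used in \cite{SP} the worst-case cost is
thus $T^{\Theta(\log T)}$. The lower bound also applies to every method that
returns a stable filter meeting the oracle inequality.

Our second result shows that the Yule--Walker phenomenon is unique. Suppose that
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. Among convex losses of polynomial growth,
the quadratic ones are the only ones for which a nearly optimal stable filter of
arbitrary order can be learned in polynomial time from bounded CBS of finite
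memory (Theorem~\ref{thm:dichotomy}). The quantile losses, the Huber losses and
$|x|^{p}$ for every $p\geq1$, $p\neq2$, are all intractable in this sense.

The closest earlier results come from control theory. L\"ofberg \cite{Lofberg}
proved that it is NP-hard to decide whether an affine family of polynomials has a
stable member, as part of the recent work on static output feedback; see also
\cite{Ahmadi,BS,Liu}. His reduction packs many small stability conditions into
one polynomial by separating their frequencies, and ours does so as well. These
results do not cover forecasting. The objective there is the risk of a scalar
stationary process, which is invariant under time shifts and cannot be chosen
freely. For the quadratic loss this invariance removes all the difficulty. The
main step of the present paper is a construction that defeats it for every other
loss (Lemma~\ref{lem:realisation}). To obtain the exponent $\Omega(d)$ we also
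adapt an encoding of Knauer, K\"onig and Werner \cite{KKW}, in which the vertices
of a graph are points on a convex curve.

Section~\ref{sec:problem} sets out the framework. Section~\ref{sec:aggregation}
recalls the Gibbs predictor and gives its oracle inequality. The two bounds on
its cost are in Section~\ref{sec:approximation}, and the classification of losses
is in Section~\ref{sec:fitting}. Section~\ref{sec:discussion} discusses the scope
of the results. All proofs are gathered in Section~\ref{sec:proofs}.

Vectors are written in bold, $\|\cdot\|$, $\|\cdot\|_{1}$ and
$\|\cdot\|_{\infty}$ are the usual norms, and $X_{1:T}=(X_{t})_{1\leq t\leq T}$.
A polynomial $a(z)=\sum_{k}a_{k}z^{k}$ is identified with its coefficients, and
acts on sequences by $(a*x)_{t}=\sum_{k}a_{k}x_{t-k}$. We put
$x_{+}=\max\{x,0\}$.

\section{Problem statement and main assumptions}\label{sec:problem}

For $\btheta\in\R^{d}$ let $a_{\btheta}(z)=1-\sum_{j=1}^{d}\theta_{j}z^{j}$. The
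stability domain and the set of predictors are
\[
s_{d}=\{\btheta:\ a_{\btheta}(z)\neq0\text{ for }|z|<1\},\qquad
\Theta_{T}=\{\btheta\in s_{d}:\ \|\btheta\|_{1}\leq\log T-1\},
\]
as in \cite[Section~5]{SP}. The elements of $s_{d}$ are called stable. Roots on
the unit circle are allowed, so our lower bounds apply all the more to algorithms
that must return a strictly stable filter. The prediction risk for a stationary
process $X$ is the convex function
\[
R(\btheta)=\EE\, g\Big(X_{t}-\sum_{j=1}^{d}\theta_{j}X_{t-j}\Big)
=\EE\,g\big((a_{\btheta}*X)_{t}\big).
\]
When $\btheta$ is computed from $X_{1:T}$, $R(\btheta)$ is its risk on an
independent copy of $X$. The loss satisfies the following condition, which covers
the Lipschitz losses of \cite{SP}.

\begin{hypothesis}{L}
\item\label{hyp:L} The function $g:\R\to\R_{+}$ is convex, $g(0)=0$, and
$g(x)\leq K(1+|x|)^{K}$ for some $K>0$.
\end{hypothesis}

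\begin{definition}
A real process $X$ is a CBS with coefficients $(A_{j})_{j\geq0}$ if
$X_{t}=H(\xi_{t},\xi_{t-1},\ldots)$, where the $\xi_{t}$ are i.i.d.\ with values
in a subset $\mathcal{X}'$ of a Euclidean space, $\sum_{j}jA_{j}<\infty$, and
$|H(\bm u)-H(\bm v)|\leq\sum_{j}A_{j}\|u_{j}-v_{j}\|$ for all sequences
$\bm u,\bm v$ in $\mathcal{X}'$.
\end{definition}

We use two classes of CBS. In the first one, the model assumptions of \cite{SP}
hold with absolute constants.

\begin{hypothesis}{M-1}
\item\label{hyp:M1} $X$ is a CBS with $A_{j}=(j+1)^{-3}$, $\|\xi_{t}\|\leq1$ and
$|X_{t}|\leq1$.
\end{hypothesis}
\begin{hypothesis}{M-2}
\item\label{hyp:M2} For some integers $B,D\geq1$, $X$ is a CBS with
$|X_{t}|\leq B$ and $A_{j}=0$ for $j\geq D$.
\end{hypothesis}

An algorithm is a randomised Turing machine which receives $d$ and $X_{1:T}$ and
returns a rational vector $\bar\btheta\in\R^{d}$. It is only required to work for
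processes with values in $T^{-1}\Z$. Its probability of success refers to both
the sample and its own random bits.

The lower bounds are conditional. One of them assumes
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. The other assumes the randomised
exponential time hypothesis, which by the sparsification lemma \cite{IPZ} can be
stated as follows.

\begin{hypothesis}{E}
\item\label{hyp:E} There is $\delta_{0}>0$ such that no bounded-error randomised
algorithm decides the satisfiability of $3$-CNF formulas with $\nu$ clauses in
time $O(2^{\delta_{0}\nu})$.
\end{hypothesis}

\section{Prediction via aggregation}\label{sec:aggregation}

In this section and the next one, $g(x)=|x|$, $1\leq d\leq\log T$, and $T$
exceeds an absolute constant.

\subsection{Gibbs predictor}

We recall the construction of \cite[Section~5]{SP}. For $k\leq d$ and
$\btheta\in s_{k}$ put
\[
F_{k,T}(\btheta)=(\lambda\theta_{1},\ldots,\lambda^{k}\theta_{k},0,\ldots,0)
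\in\Theta_{T},\qquad
\lambda=\min\Big\{1,\frac{\log T-1}{\|\btheta\|_{1}}\Big\}.
\]
Let $\pi_{k,T}$ be the image under $F_{k,T}$ of the uniform law on $s_{k}$. The
prior is $\pi_{T}=\sum_{k=1}^{d}c_{k,T}\pi_{k,T}$, with probabilities $c_{k,T}$
proportional to $k^{-2}$ or to $\rme^{-k}$. In both cases $c_{k,T}\geq1/T$. The
empirical risk of a vector of order $k$ is $r_{T}(\btheta)=r_{k,T}(\btheta)$,
where
\[
r_{k,T}(\btheta)=\frac{1}{T-k}\sum_{t=k+1}^{T}
\Big|X_{t}-\sum_{j=1}^{k}\theta_{j}X_{t-j}\Big|.
\]

\begin{definition}
Let $\eta=T^{1/2}/(4\log T)$. The Gibbs measure is the probability
$\hat\pi_{T}(\rmd\btheta)\propto\exp(-\eta r_{T}(\btheta))\,\pi_{T}(\rmd\btheta)$.
The Gibbs predictor is the linear predictor with coefficients
$\hat\btheta_{T}=\int\btheta\,\hat\pi_{T}(\rmd\btheta)$.
\end{definition}

\subsection{Oracle inequality}

The next statement is a variant of the inequalities of \cite{AW,SP}. We need it
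uniformly over the class \ref{hyp:M1}, including when the best filter lies on the
boundary of $s_{d}$.

\begin{proposition}\label{prop:oracle}
Let $\varepsilon_{T}=C\,T^{-1/2}\log^{4}T$, for a suitable absolute constant $C$.
Under \ref{hyp:M1}, with probability at least $1-1/T$,
\[
\hat\pi_{T}\Big(R>\inf_{\Theta_{T}}R+\varepsilon_{T}\Big)\leq\frac1T
\qquad\text{and}\qquad
R(\hat\btheta_{T})\leq\inf_{\Theta_{T}}R+\varepsilon_{T}.
\]
\end{proposition}

\section{Stochastic approximation}\label{sec:approximation}

Fix $\alpha\in(0,1/2)$. We consider three requirements on the output
$\bar\btheta$ of an algorithm.

\begin{enumerate}[label={\sf(\textbf{T-\arabic*})},leftmargin=3.5em]
\item\label{task:fit} Stable fit: $\bar\btheta\in s_{d}$ and
$R(\bar\btheta)\leq\inf_{\Theta_{T}}R+T^{-\alpha}$.
\item\label{task:sample} Sampling: $\|\bar\btheta-\btheta\|_{1}\leq T^{-\alpha}$,
where $\btheta$ is coupled with $\bar\btheta$ and has law $\hat\pi_{T}$ given the
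sample.
\item\label{task:gibbs} Approximation of the Gibbs predictor:
$|R(\bar\btheta)-R(\hat\btheta_{T})|\leq T^{-\alpha}$.
\end{enumerate}

An algorithm \emph{performs} one of these tasks if it meets the requirement with
probability at least $2/3$, for all large $T$ and every process satisfying
\ref{hyp:M1}. Requirement \ref{task:gibbs} is the form of guarantee given by
\cite[Proposition~1]{SP}. It follows from
$\|\bar\btheta-\hat\btheta_{T}\|_{1}\leq T^{-\alpha}$, since $R$ is $1$-Lipschitz
for $\|\cdot\|_{1}$.

\subsection{An independent Hastings sampler}

The Levinson--Durbin recursion
\begin{equation}\label{eq:levinson}
a^{(0)}=1,\qquad a^{(j)}(z)=a^{(j-1)}(z)-\kappa_{j}z^{j}a^{(j-1)}(1/z)
\end{equation}
maps the partial autocorrelations $\bkappa\in[-1,1]^{k}$ onto $s_{k}$. The
uniform law on $s_{k}$ is the image of the probability density
\begin{equation}\label{eq:jacobian}
\varpi_{k}(\bkappa)\propto\prod_{j=1}^{k}
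(1-\kappa_{j})^{\lfloor j/2\rfloor}(1+\kappa_{j})^{\lfloor(j-1)/2\rfloor};
\end{equation}
see \cite{BNS,Jones}. Let $\Phi_{k}:[-1,1]^{k}\to\Theta_{T}$ be this map followed
by $F_{k,T}$. We run the independent Hastings algorithm on pairs $(k,\bkappa)$.
The proposal draws $k$ uniformly in $\{1,\ldots,d\}$ and then $\bkappa$ uniformly
in $[-1,1]^{k}$. The target has a density with respect to the proposal given by
\begin{equation}\label{eq:target}
f(k,\bkappa)\propto c_{k,T}\,2^{k}\varpi_{k}(\bkappa)
\exp\big(-\eta r_{k,T}(\Phi_{k}(\bkappa))\big),
\end{equation}
so that $\Phi_{k}(\bkappa)$ has law $\hat\pi_{T}$ at equilibrium.

\begin{proposition}\label{prop:upper}
For every sample with $\max_{t}|X_{t}|\leq T$, after $T^{5d+1}$ iterations the
chain is within $\rme^{-T}$ of its target in total variation. Each of the tasks
\ref{task:fit}, \ref{task:sample} and \ref{task:gibbs} can be performed with
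$T^{O(d)}$ iterations, and also with $T^{O(d)}$ bit operations.
\end{proposition}

\subsection{A lower bound for the computation}

The exponent in Proposition~\ref{prop:upper} is that of an exhaustive search on a
grid. The main result of this section says that it has the right order.

\begin{theorem}\label{thm:cost}
Assume \ref{hyp:E}, let $g(x)=|x|$ and let $\alpha\in(0,1/2)$. There are $c>0$
and $d_{0}$ with the following property. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $d=\lfloor\log T\rfloor$, or
\item $d\geq d_{0}$ is a fixed multiple of $4$.
\end{enumerate}
Then no algorithm running in time $O(T^{cd})$ performs any one of the tasks
\ref{task:fit}, \ref{task:sample} and \ref{task:gibbs}.
\end{theorem}

The proof is in Section~\ref{sec:proof_cost}. The algorithm may use the sample in
any way it likes. The theorem therefore covers Langevin proposals, tempering,
sequential Monte Carlo and variational methods.

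\section{Application to stable autoregressive fitting}\label{sec:fitting}

We now allow any loss satisfying \ref{hyp:L} and any order, and ask when
\ref{task:fit} can be met in polynomial time.

\begin{definition}
The loss $g$ is tractable if there are constants $\alpha,C>0$ and a
polynomial-time algorithm with the following property. For all $d,B,D$, all
$T\geq C(dBD)^{C}$ and every process satisfying \ref{hyp:M2}, with probability at
least $2/3$ the output satisfies
\[
\bar\btheta\in s_{d}\qquad\text{and}\qquad
R(\bar\btheta)\leq\inf_{\Theta_{T}}R+T^{-\alpha}.
\]
\end{definition}

This is a weak requirement. The rate may be any power of $T$, the sample size may
be any polynomial in the parameters, and the output need not lie in the
$\ell_{1}$-ball that defines $\Theta_{T}$.

\begin{theorem}\label{thm:dichotomy}
Let $g$ satisfy \ref{hyp:L}. If $g(x)=\gamma x^{2}$ for some $\gamma\geq0$, then
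$g$ is tractable. Otherwise $g$ is not tractable, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

The proof is in Section~\ref{sec:proof_dichotomy}. Both theorems rest on one
mechanism. The hard process contains large sinusoids at pairs of nearby
frequencies, which force $a_{\btheta}$ to have two roots near each pair.
Stability then imposes on each pair of roots a non-convex inequality
$V\leq U^{2}$, where $U$ and $V$ are affine in $\btheta$. To the sinusoids we add
a smaller perturbation which averages to zero but whose shape depends on their
current phases. A quadratic loss responds only to the mean and the variance of
this perturbation, and the best filter stays the same. Any other loss responds to
its shape, and this lets us write a combinatorial problem into the risk.

\section{Discussion}\label{sec:discussion}

The cost in Theorem~\ref{thm:cost} comes from the stability constraint. If one
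drops it, minimising $r_{d,T}$ over the $\ell_{1}$-ball is a linear program, and
by \eqref{eq:deviation} the minimiser satisfies the oracle inequality. That
filter may be unstable. The theorem says that one cannot cheaply obtain both
properties, nor cheaply compute the aggregate whose prior encodes them.

The lower bounds are worst-case statements. The hard processes depend on $T$,
their spectra are sharply peaked, their memory is a small power of $T$, and their
good filters have roots close to the unit circle. Nothing here rules out fast
sampling when the data come from a fixed stable autoregression, as in the
experiments of \cite{SP}. The results show that a proof of fast sampling has to
use such additional structure, because the CBS assumptions behind the oracle
inequality are not enough.

We have not tried to optimise the constants in the exponents. For a general
non-quadratic loss we prove intractability but do not determine the exact cost.

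\section{Technical proofs}\label{sec:proofs}

\subsection{Proofs of Propositions~\ref{prop:oracle} and \ref{prop:upper}}

Induction on \eqref{eq:levinson} shows that $\|a^{(k)}\|_{1}\leq2^{k}$, and that
$\bkappa\mapsto a^{(k)}$ is $k2^{k}$-Lipschitz from $\|\cdot\|_{\infty}$ to
$\|\cdot\|_{1}$. The factor $\lambda$ is $1$-Lipschitz, so $F_{k,T}$ is
$(1+k2^{k})$-Lipschitz on $s_{k}$. As $k\leq\log T$, the map $\Phi_{k}$ is
$T^{2}$-Lipschitz for large $T$.

Let $\epsilon=T^{-4}$. For $\bkappa^{*}\in[-1,1]^{k}$ consider the cube
$\mathcal{K}(\bkappa^{*})=(1-\epsilon)\bkappa^{*}+\epsilon[-1,1]^{k}$. Its image
under $\Phi_{k}$ lies within $2T^{-2}$ of $\Phi_{k}(\bkappa^{*})$. The density
\eqref{eq:jacobian} is proportional to a product of $k(k-1)/2$ non-negative
affine functions. Hence, for
$\bkappa=(1-\epsilon)\bkappa^{*}+\epsilon\bkappa'$ in this cube,
\begin{equation}\label{eq:cube}
\varpi_{k}(\bkappa)\geq\epsilon^{k(k-1)/2}\varpi_{k}(\bkappa'),\qquad
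\varpi_{k}(\bkappa)\geq(1-\epsilon)^{k^{2}}\varpi_{k}(\bkappa^{*})
\geq\tfrac12\varpi_{k}(\bkappa^{*}).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Fix $k\leq d$ and $\btheta\in\R^{k}$ with $\|\btheta\|_{1}\leq\log T-1$. Changing
the innovation $\xi_{s}$ changes $r_{k,T}(\btheta)$ by at most
$b_{s}=4T^{-1}\log T\sum_{t=1}^{T}A_{t-s}$, where $A_{j}=0$ for $j<0$. We have
\[
\sum_{s}b_{s}^{2}\leq\max_{s}b_{s}\sum_{s}b_{s}=O(T^{-1}\log^{2}T).
\]
McDiarmid's inequality \cite{McDiarmid} extends to countably many variables by
martingale convergence. It bounds the probability that
$|r_{k,T}(\btheta)-R(\btheta)|>u$ by $2\exp(-2u^{2}/\sum_{s}b_{s}^{2})$. Both
functions are $1$-Lipschitz in $\btheta$, and the ball has a $1/T$-net with at
most $(3T\log T)^{d}$ points. So with probability at least $1-1/T$,
\begin{equation}\label{eq:deviation}
\Delta:=\max_{k\leq d}\ \sup_{\btheta\in\R^{k},\,\|\btheta\|_{1}\leq\log T-1}
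|r_{k,T}(\btheta)-R(\btheta)|=O(T^{-1/2}\log^{2}T).
\end{equation}
Let $\btheta^{*}=\Phi_{d}(\bkappa^{*})$ minimise $R$ on $\Theta_{T}$. By the
first part of \eqref{eq:cube}, $\mathcal{K}(\bkappa^{*})$ has
$\varpi_{d}$-mass at least $\epsilon^{d^{2}}$. Therefore
$\pi_{T}(R\leq R(\btheta^{*})+1/T)\geq T^{-5d^{2}}$, and
\[
\hat\pi_{T}\big(R>R(\btheta^{*})+u\big)
\leq T^{5d^{2}}\exp\big(-\eta(u-2\Delta-1/T)\big).
\]
This is at most $1/T$ for $u=\varepsilon_{T}/2$ and $C$ large. Since
$R\leq\log T$ on $\Theta_{T}$, Jensen's inequality gives
$R(\hat\btheta_{T})\leq R(\btheta^{*})+u+T^{-1}\log T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $(k,\bkappa^{*})$. The set $\{k\}\times\mathcal{K}(\bkappa^{*})$ has proposal
probability $\epsilon^{k}/d$. On it, the exponent in \eqref{eq:target} differs
from its value at $\bkappa^{*}$ by at most $2\eta/T$. With the second part of
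\eqref{eq:cube}, this gives $f\geq f(k,\bkappa^{*})/4$ on the set. As $f$
integrates to one, $f(k,\bkappa^{*})\leq4d\epsilon^{-k}\leq T^{5d}$. After $l$
steps, an independent Hastings chain is within $(1-1/\sup f)^{l}$ of its target
\cite[Theorem~2.1]{MT}. This proves the first claim.

Under \ref{hyp:M1}, the final state of one run performs \ref{task:sample}, and
also \ref{task:fit} by Proposition~\ref{prop:oracle}. The average of $T^{2}$
independent runs is at expected $\ell_{1}$-distance $O(T^{-1}\log^{2}T)$ from
$\hat\btheta_{T}$, so it performs \ref{task:gibbs}.

To count bit operations, cut each cube $[-1,1]^{k}$ into cells of side $T^{-4}$
and replace $\Phi_{k}$ on each cell by its value at the centre. This moves
$\btheta$ by at most $T^{-2}$ and changes the Gibbs weights by a factor
$1+O(1/T)$. There are $T^{O(d)}$ cells, and their prior masses are integrals of
explicit polynomials. We can thus compute the resulting discrete measure and
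sample from it. Rounding $\lambda$ down gives rational outputs in $\Theta_{T}$.
\end{proof}

\subsection{The stability domain near a polynomial with double roots}

From now on $m\geq2$, $n=2m$ and $d=4m$. We fix an integer $Q\geq d$ and put
$h=Q^{-C_{1}}$, where $C_{1}$ is a large integer depending only on $g$. Let
\[
a_{*}(z)=(1+z^{n})^{2},\qquad
\zeta_{j}=\rme^{\rmi\pi(2j-1)/n},\qquad
z_{j\pm}=\zeta_{j}\rme^{\pm\rmi h}\qquad(1\leq j\leq m).
\]
The $\zeta_{j}$ and their conjugates are the $n$ roots of $1+z^{n}$. Write
$I=\{1,\ldots,m\}\times\{+,-\}$, and define the affine map
$\btheta\mapsto\bw(\btheta)\in\CC^{I}$ by
\[
w_{\iota}=-(nh)^{-2}a_{\btheta}(z_{\iota}),\qquad\iota\in I.
\]
For any $\bw\in\CC^{I}$ we set
\[
u_{j}=\frac{w_{j-}-w_{j+}}{4},\qquad v_{j}=\frac{w_{j+}+w_{j-}}{2}-1,\qquad
U_{j}=\re u_{j},\qquad V_{j}=\re v_{j}.
\]
Thus $w_{j\pm}=1\mp2u_{j}+v_{j}$. For $\bm x\in\R^{m}$, let $\bw^{\bm x}$ be the
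point with coordinates $(1\mp x_{j})^{2}$. At this point $u_{j}=x_{j}$ and
$v_{j}=x_{j}^{2}$.

\begin{lemma}\label{lem:geometry}
If $C_{1}$ exceeds an absolute constant, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $\btheta\in\R^{d}$,
$\|a_{\btheta}-a_{*}\|_{1}\leq5n^{2}h\,(1+\|\bw(\btheta)\|_{\infty})$.
\item If $\btheta\in s_{d}$ and $\|\bw(\btheta)\|_{\infty}\leq Q$, then
$V_{j}\leq U_{j}^{2}+1/Q$ for all $j$.
\item For each $\bm x\in[-Q,Q]^{m}$ there is $\btheta^{\bm x}\in s_{d}$ such that
$\|\btheta^{\bm x}\|_{1}\leq4$ and
$\|\bw(\btheta^{\bm x})-\bw^{\bm x}\|_{\infty}\leq1/Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $a_{\btheta}-a_{*}=p+z^{n}q$, where $p$ and $q$ are real combinations
of $z,\ldots,z^{n}$. Put $L=(nh)^{2}(1+\|\bw\|_{\infty})$. We have
$|a_{*}(z_{\iota})|\leq(nh)^{2}$. Using conjugation, we see that
$|a_{\btheta}-a_{*}|\leq L$ at all points $\zeta\rme^{\pm\rmi h}$ with
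$\zeta^{n}=-1$. For each sign, $p-\rme^{\pm\rmi nh}q$ is therefore bounded by $L$
at $n$ equally spaced points of the unit circle. By discrete Fourier inversion,
$|p_{k}-\rme^{\pm\rmi nh}q_{k}|\leq L$ for all $k$. Subtracting the two
expressions gives $|q_{k}|\leq L/\sin(nh)\leq2L/(nh)$, and then
$|p_{k}|\leq3L/(nh)$. Now sum over $k$.

(ii) Fix $j$, and consider
\[
\varphi(x)=-(nh)^{-2}a_{\btheta}(\zeta_{j}\rme^{\rmi hx}),\qquad
\varphi_{0}(x)=x^{2}-2u_{j}x+v_{j}=(x-x_{1})(x-x_{2}).
\]
The two functions agree at $\pm1$, and by stability $\varphi$ has no zero with
$\im x>0$. Since $|u_{j}|\leq Q/2$ and $|v_{j}|\leq Q+1$, we have
$|x_{1}|,|x_{2}|\leq2Q$. By (i), on the disc $|x|\leq3Q$,
\[
\varphi''(x)=-2\rme^{\rmi nhx}+4\rme^{2\rmi nhx}
+O(\|a_{\btheta}-a_{*}\|_{1})=2+O(Q^{3}h).
\]
The remainder formula for linear interpolation then gives, on the same disc,
\[
|\varphi-\varphi_{0}|\leq\tfrac12|x^{2}-1|\sup|\varphi''-2|=O(Q^{5}h)<r^{2},
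\qquad\text{where } r=\frac{1}{8Q^{2}}.
\]
Suppose that $\im x_{1}>4r$. One of the circles of centre $x_{1}$ and radius $r$
or $3r$ stays at distance at least $r$ from $x_{2}$. On that circle
$|\varphi_{0}|\geq r^{2}$, so Rouch\'e's theorem gives a zero of $\varphi$ in the
upper half-plane. This is impossible. Hence $\im x_{1}\leq4r$, and likewise
$\im x_{2}\leq4r$. It follows that $\im x_{1}\im x_{2}\geq-8rQ=-1/Q$, and
\[
V_{j}=\re x_{1}\re x_{2}-\im x_{1}\im x_{2}
\leq\Big(\frac{\re x_{1}+\re x_{2}}{2}\Big)^{2}+\frac1Q=U_{j}^{2}+\frac1Q.
\]

(iii) Let $p$ be the real polynomial of degree $n$ with $p(0)=1$ whose roots are
the $\zeta_{j}\rme^{\rmi hx_{j}}$ and their conjugates. Define
$\btheta^{\bm x}\in s_{d}$ by $a_{\btheta^{\bm x}}=p^{2}$. At $z_{j\pm}$, the
factor of $p$ attached to $\zeta_{j}$ equals $-\rmi h(\pm1-x_{j})(1+O(Qh))$. The
factor attached to any other root $\zeta$ of $1+z^{n}$ equals
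$(1-\zeta_{j}/\zeta)(1+O(nQh))$, because $|1-\zeta_{j}/\zeta|\geq4/n$. Moreover
$\prod_{\zeta\neq\zeta_{j}}(1-\zeta_{j}/\zeta)=n$. So
\[
w_{j\pm}(\btheta^{\bm x})=(1\mp x_{j})^{2}\big(1+O(n^{2}Qh)\big)
=w^{\bm x}_{j\pm}+O(Q^{5}h).
\]
The bound on $\|\btheta^{\bm x}\|_{1}$ follows from (i).
\end{proof}

\subsection{A Causal Bernoulli Shift with a prescribed risk}

Let $\bphi=(\phi_{\iota})_{\iota\in I}$ be independent uniform phases modulo
$2\pi$, and let $\omega$ be a random variable independent of $\bphi$. A
\emph{design} consists of
\begin{itemize}
\item amplitudes $\bm b(\omega)\in\CC^{I}$ with $\|\bm b\|_{1}\leq1$;
\item a level $\Lambda(\omega)\in[-Q,Q]$;
\item a triple $\bm e(\omega,\bphi)\in[-Q,Q]^{3}$ with $e_{1}+e_{2}+e_{3}=0$.
\end{itemize}
Only the triple may depend on the phases. The risk of the design is
\begin{equation}\label{eq:design}
\rho(\bw)=\frac13\sum_{k=1}^{3}\EE\,g(y+\Lambda+e_{k}),\qquad
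y=\re\sum_{\iota\in I}b_{\iota}\rme^{\rmi\phi_{\iota}}w_{\iota}.
\end{equation}
We call the design \emph{explicit} if, with $\omega$ and $\bphi$ generated from
random bits, $\bm b$, $\Lambda$ and $\bm e$ can be computed to precision $2^{-l}$,
outside an event of probability $2^{-l}$, in time polynomial in $Q$ and $l$. Both
designs used below are explicit. They involve only uniform variables, cosines,
and comparisons of a uniform variable with a threshold.

\begin{lemma}\label{lem:realisation}
Assume \ref{hyp:L}. The integer $C_{1}$ and an integer $C_{2}$, both depending
only on $g$, can be chosen so that the following holds. For every explicit design
and every $T\geq Q^{C_{2}}$, there is a process $X$ with values in $T^{-1}\Z$
which satisfies \ref{hyp:M2} with $B,D\leq Q^{C_{2}}$ and
\begin{equation}\label{eq:realisation}
|R(\btheta)-\rho(\bw(\btheta))|\leq1/Q
\qquad\text{whenever }\|\bw(\btheta)\|_{\infty}\leq Q.
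\end{equation}
If $g(x)=|x|$, one may instead require $X$ to satisfy \ref{hyp:M1}, with $R$
replaced in \eqref{eq:realisation} by $R/\varsigma$ for some
$\varsigma\in[Q^{-C_{2}},1]$. In both cases $X_{1:T}$ can be drawn in time
$T^{O(1)}$.
\end{lemma}

\begin{proof}
We first build a stationary process $Z$ with the right risk, and then give it a
finite memory. Throughout, $\|\bw(\btheta)\|_{\infty}\leq Q$. By
Lemma~\ref{lem:geometry}(i), $\|a_{\btheta}-a_{*}\|_{1}\leq10Q^{3}h$, and so
$\|a_{\btheta}\|_{1}\leq5$.

\emph{The sinusoids.} Let $\phi_{\iota}(t)=\phi_{\iota}-t\arg z_{\iota}$. For
every $t$, $(\omega,\bphi(t))$ has the same law as $(\omega,\bphi)$. Put
\[
S_{t}=-(nh)^{-2}\re\sum_{\iota}b_{\iota}\rme^{\rmi\phi_{\iota}(t)},
\qquad\text{so that}\qquad
y_{t}:=(a_{\btheta}*S)_{t}
=\re\sum_{\iota}b_{\iota}\rme^{\rmi\phi_{\iota}(t)}w_{\iota}.
\]
Since $z_{j\pm}^{2n}=\rme^{\pm2\rmi nh}$, we have
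$|y_{t+2nl}-y_{t}|\leq10nhQ$ for $0\leq l\leq5$.

\emph{The perturbation.} Call $t$ a slot if its remainder modulo $12n$ is less
than $2n$. The sets $\{t,t+2n,\ldots,t+10n\}$, for $t$ a slot, partition $\Z$.
For a slot $t$, take $(e_{1},e_{2},e_{3})=\bm e(\omega,\bphi(t))$ and put
\[
p_{t}(x)=e_{1}+e_{2}x+e_{3}x^{2}+e_{3}x^{3}+e_{2}x^{4}+e_{1}x^{5}.
\]
As the triple sums to zero, $p_{t}(x)=(1-x)^{2}q_{t}(x)$ with
$q_{t}(x)=e_{1}+(e_{1}-e_{3})(x+x^{2})+e_{1}x^{3}$. Let $Y$ be the sequence with
generating series
\[
\sum_{t\text{ slot}}z^{t}(1-z^{n})^{2}q_{t}(z^{2n}).
\]
Each term has coefficients at most $4Q$ in absolute value, and each power of $z$
occurs in at most two terms. Hence $|Y_{t}|\leq8Q$. Because
$a_{*}(z)(1-z^{n})^{2}=(1-z^{2n})^{2}$, the sequence $a_{*}*Y$ has generating
series $\sum_{t}z^{t}p_{t}(z^{2n})$.

Let $Z^{0}=S+\Lambda/4+Y$, and recall that $a_{*}(1)=4$. For a slot $t$ and
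$0\leq l\leq5$, writing $p_{t,l}$ for the coefficient of $x^{l}$ in $p_{t}$, we
obtain
\begin{equation}\label{eq:residual}
(a_{\btheta}*Z^{0})_{t+2nl}=y_{t}+\Lambda+p_{t,l}+O(Q^{4}h).
\end{equation}
The law of $Z^{0}$ is invariant under the shift by $12n$. Shifting it by an
independent uniform element of $\{0,\ldots,12n-1\}$ gives a stationary process
$Z$, with $|Z_{t}|\leq B:=h^{-2}$. Its risk $R_{Z}$ is the average of
$\EE g((a_{\btheta}*Z^{0})_{t})$ over $12n$ consecutive times. Each entry of the
triple occurs twice in $p_{t}$, so without the error term of \eqref{eq:residual}
this average would be exactly $\rho(\bw(\btheta))$. By \ref{hyp:L}, on any
interval $[-L,L]$ both $g$ and its Lipschitz constant are at most $K(L+2)^{K}$.
Hence $|R_{Z}(\btheta)-\rho(\bw(\btheta))|\leq1/(2Q)$ when $C_{1}$ is large.

\emph{Finite memory.} Let $D>d$ be a power of $4$. Take independent copies
$Z^{(s)}$, $s\in\Z$, of $Z$. Since the design is explicit, we can draw in
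polynomial time vectors $\tilde Z^{(s)}_{0:D-1}$ with entries in
$T^{-1}\Z\cap[-B,B]$, each coupled with $Z^{(s)}_{0:D-1}$ so that all entries
differ by at most $2/T$ with probability at least $1-D^{-1/2}$. Take also
independent Bernoulli variables $\beta_{s}$ of mean $D^{-1/2}$. Let $\tau(t)$ be
the last $s\leq t$ with $\beta_{s}=1$, and put
\[
X_{t}=\tilde Z^{(\tau(t))}_{t-\tau(t)}\ \text{ if }t-\tau(t)<D,
\qquad X_{t}=0\ \text{ otherwise.}
\]
This is a function of the last $D$ innovations
$\xi_{s}=(\beta_{s},\tilde Z^{(s)}_{0:D-1}/B)/(2D^{1/2})$, whose norm is at most
one. It is Lipschitz with $A_{j}=4BD^{1/2}$ for $j<D$. Indeed, this is clear for
two innovation sequences with the same last $D$ Bernoulli coordinates. Otherwise
two of these innovations are at distance at least $1/(2D^{1/2})$, while the
values of $X_{t}$ differ by at most $2B$. The definition shows that $X_{1:T}$ can
be drawn in time polynomial in $T$, $D$ and $Q$.

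The vector $(Z^{(\tau(0))}_{t-\tau(0)})_{0\leq t\leq d}$ has the law of
$Z_{0:d}$. It is within $2/T$ of $X_{0:d}$ outside an event of probability at
most
\[
dD^{-1/2}+(1-D^{-1/2})^{D}+D^{-1/2}\leq(d+2)D^{-1/2}.
\]
Therefore
\[
|R(\btheta)-R_{Z}(\btheta)|\leq K(5B+2)^{K}\big(10/T+(d+2)D^{-1/2}\big).
\]
This is at most $1/(2Q)$ when $D$ and $T$ exceed a suitable power of $Q$.

If $g(x)=|x|$, apply the last step to $\varsigma Z$, with
$\varsigma=1/(4BD^{4})$. Then $|X_{t}|\leq1$, and the coefficients are at most
$D^{-3}\leq(j+1)^{-3}$ for $j<D$. So \ref{hyp:M1} holds. By homogeneity,
\[
|R(\btheta)/\varsigma-R_{Z}(\btheta)|\leq10/(\varsigma T)+5B(d+2)D^{-1/2}.
\]
We choose first $D$ and then $C_{2}$ to make this at most $1/(2Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}\label{sec:proof_cost}

\paragraph{The combinatorial problem.}
Take a $3$-CNF formula with $\nu$ clauses. Repeating clauses if necessary, split
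them into $m$ groups of $\lceil\nu/m\rceil$. In each group, number from $1$ to
$N=3^{\lceil\nu/m\rceil}$ the ways of selecting one literal per clause, and add a
dummy state $0$. For groups $j<k$, the pair of states $(p,q)$ is
\emph{forbidden} in two cases: if exactly one of $p,q$ is $0$, or if $p,q\geq1$
and the literals they select include a variable and its negation. Call
$\bm x\in\{0,\ldots,N\}^{m}$ \emph{admissible} if it contains no forbidden pair.
The vector $\bm0$ is admissible, and there is another admissible vector if and
only if the formula is satisfiable.

\paragraph{A convex penalty.}
Put $W=2(N+1)^{2}$, $\delta=1/20$ and
\[
G_{j,p}=V_{j}-2pU_{j}+p^{2}=(U_{j}-p)^{2}+V_{j}-U_{j}^{2}.
\]
Let $\Psi(\bw)$ be the sum of the following terms:
\begin{enumerate}[label=(\alph*)]
\item $(\pm\re w_{\iota}-W/2)_{+}$ and $(\pm\im w_{\iota}-W/2)_{+}$, for
$\iota\in I$;
\item $(-U_{j})_{+}$ and $(U_{j}-N)_{+}$, for each $j$;
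\item $\big((2p+1)U_{j}-p(p+1)-V_{j}\big)_{+}$, for each $j$ and $0\leq p<N$;
\item $(1-G_{j,p}-G_{k,q})_{+}$, for each $j<k$ and each forbidden pair $(p,q)$;
\item $\delta(1-U_{1})_{+}$.
\end{enumerate}
There are $M=O(m^{2}N^{2})$ terms. Each has the form
$(\ell_{0}-\re\sum_{\iota}\ell_{\iota}w_{\iota})_{+}$, where $|\ell_{0}|\leq W$,
$\sum_{\iota}|\ell_{\iota}|\leq W$, and the sum can be taken over exactly four
indices. The penalty has three properties.

First, (a) gives $\Psi(\bw)\geq1$ when $\|\bw\|_{\infty}\geq W$.

Second, the terms (a)--(d) vanish at $\bw^{\bm x}$ for every admissible $\bm x$.
Thus $\Psi(\bw^{\bm0})=\delta$, and $\Psi(\bw^{\bm x})=0$ for the other
admissible vectors.

Third, if the formula is unsatisfiable, then
\begin{equation}\label{eq:decode}
\Psi(\bw)\leq2\delta\ \text{ and }\ V_{j}\leq U_{j}^{2}+\delta\text{ for all }j
\qquad\Longrightarrow\qquad U_{1}\leq0.3.
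\end{equation}
To see this, suppose that $U_{j}\in[p,p+1]$ with $0\leq p<N$. Then (c) gives
$(U_{j}-p)(p+1-U_{j})\leq3\delta$. If $U_{j}\notin[0,N]$ we use (b). In both
cases $U_{j}$ is within $6\delta=0.3$ of some $x_{j}\in\{0,\ldots,N\}$, and so
$G_{j,x_{j}}\leq0.09+\delta$. If $\bm x$ contained a forbidden pair, a term (d)
would exceed $2\delta$. Hence $\bm x$ is admissible, and $\bm x=\bm0$.

\paragraph{The process.}
Let $\epsilon=1/(10^{4}MW^{2})$. Let $\omega$ pick one of the $M$ terms
uniformly, and set $b_{\iota}=\ell_{\iota}/W$ and $\Lambda=W$. Let $\mathcal{A}$
be the event that $|\phi_{\iota}|\leq\pi\epsilon$ for the four indices of this
term. It has probability $\epsilon^{4}$ given $\omega$. Outside $\mathcal{A}$ put
$\bm e=\bm0$. On $\mathcal{A}$ put
\[
e_{3}=-W-\ell_{0}/W,\qquad e_{1}=e_{2}=-e_{3}/2\geq0.
\]
Suppose that $\|\bw\|_{\infty}\leq W$. Then $|y|\leq W$, so $y+\Lambda+e_{k}$ can
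only be negative on $\mathcal{A}$ and for $k=3$. We use $|x|=x+2(-x)_{+}$,
$\EE y=0$ and $\sum_{k}e_{k}=0$ in \eqref{eq:design}, and get
\[
\rho(\bw)=W+\tfrac23\,\EE\big[\mathbf{1}_{\mathcal{A}}(\ell_{0}/W-y)_{+}\big].
\]
On $\mathcal{A}$ we have
$|Wy-\re\sum_{\iota}\ell_{\iota}w_{\iota}|\leq\pi\epsilon W^{2}$. With
$\gamma=2\epsilon^{4}/(3MW)$, it follows that
\[
\big|(\rho(\bw)-W)/\gamma-\Psi(\bw)\big|\leq\pi\epsilon MW^{2}=\pi\cdot10^{-4}.
\]
Take $Q=\lceil10^{4}/\gamma\rceil$, and let $X$ be the process satisfying
\ref{hyp:M1} given by Lemma~\ref{lem:realisation}. Write $\Psi(\btheta)$ for
$\Psi(\bw(\btheta))$, and normalise the risk as
$\tilde R=(R/\varsigma-W)/\gamma$. Then $|\tilde R-\Psi|\leq0.01\delta$ wherever
$\|\bw(\btheta)\|_{\infty}\leq W$.

The function $\Psi$ is $MW$-Lipschitz in $\bw$ for $\|\cdot\|_{\infty}$, and
$MW/Q\leq0.01\delta$. For admissible $\bm x$, Lemma~\ref{lem:geometry}(iii)
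therefore gives $\|\bw(\btheta^{\bm x})\|_{\infty}<W$ and
$\tilde R(\btheta^{\bm x})\leq\Psi(\bw^{\bm x})+0.02\delta$. For $\log T\geq5$
these vectors lie in $\Theta_{T}$. Hence
\begin{equation}\label{eq:infimum}
\inf_{\Theta_{T}}\tilde R\leq1.02\,\delta\ \text{ always},\qquad
\inf_{\Theta_{T}}\tilde R\leq0.02\,\delta\ \text{ if the formula is satisfiable.}
\end{equation}
If $\|\bw(\btheta)\|_{\infty}>W$, the segment from $\btheta^{\bm0}$ to $\btheta$
contains a point with $\|\bw\|_{\infty}=W$. At that point
$\tilde R\geq0.99>\tilde R(\btheta^{\bm0})$, so $\tilde R(\btheta)\geq0.99$ by
convexity. Consequently, on the whole of $\R^{d}$,
\begin{equation}\label{eq:global}
\big|\min\{\tilde R,\tfrac12\}-\min\{\Psi,\tfrac12\}\big|\leq0.01\,\delta.
\end{equation}

\paragraph{The test.}
The numbers $Q$, $1/h$, $1/\varsigma$ and $1/\gamma$ are bounded by a fixed power
of $mN$. So there is an integer $C_{0}$, depending only on $\alpha$, such that
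for $T\geq(mN)^{C_{0}}$ the above construction applies and
\[
\max\{T^{-\alpha},\varepsilon_{T}\}\leq0.01\,\delta\gamma\varsigma,\qquad
\frac{\log T}{Th^{2}}\leq0.2.
\]
Take such a $T$ with $\log T\geq d$. Draw $X_{1:T}$, and run an algorithm that
performs one of the three tasks. With probability at least $2/3-2/T$, the
algorithm succeeds, the conclusion of Proposition~\ref{prop:oracle} holds and, in
the case of \ref{task:sample}, the coupled draw has excess risk at most
$\varepsilon_{T}$. We work on this event.

If the formula is satisfiable, \eqref{eq:infimum} gives
$\tilde R(\bar\btheta)\leq0.04\delta$ for each of the tasks. By
\eqref{eq:global}, $\Psi(\bar\btheta)\leq0.05\delta$.

Suppose that the formula is unsatisfiable. Let $\btheta\in s_{d}$ satisfy
$\Psi(\btheta)\leq2\delta$. Then $\|\bw(\btheta)\|_{\infty}<W\leq Q$, so
Lemma~\ref{lem:geometry}(ii) and \eqref{eq:decode} give $U_{1}\leq0.3$. In view
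of (e), $\Psi\geq0.7\delta$ on all of $s_{d}$, and hence
$\tilde R\geq0.69\delta$ on $s_{d}$. For \ref{task:fit} and \ref{task:sample}
this yields $\tilde R(\bar\btheta)\geq0.68\delta$.

For \ref{task:gibbs} we need one more step, since $\hat\btheta_{T}$ may be
unstable. By \eqref{eq:infimum} and Proposition~\ref{prop:oracle}, $\hat\pi_{T}$
gives mass at least $1-1/T$ to stable vectors with $\tilde R\leq1.03\delta$.
These have $\Psi\leq2\delta$, and so $U_{1}\leq0.3$. The function $U_{1}$ is
affine in $\btheta$, and it is bounded by $h^{-2}\log T$ on $\Theta_{T}$.
Therefore $U_{1}\leq1/2$ at $\hat\btheta_{T}$. By (e),
$\Psi(\hat\btheta_{T})\geq\delta/2$. It follows that
$\tilde R(\hat\btheta_{T})\geq0.49\delta$ and
$\tilde R(\bar\btheta)\geq0.48\delta$.

For each of the tasks, then, $\Psi(\bar\btheta)\geq0.47\delta$ when the formula
is unsatisfiable. Computing $\Psi(\bar\btheta)$ to within $0.1\delta$ and
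comparing it with $\delta/4$ decides satisfiability with bounded error. An output
with $\|\bar\btheta\|_{1}>4$ can be rejected at once, by
Lemma~\ref{lem:geometry}(i). Otherwise only $O(\log T)$ digits of each coordinate
are needed. Apart from the call to the algorithm and the reading of its output,
the procedure takes time $O(T^{C_{3}})$ for an absolute constant $C_{3}$.

\paragraph{The running time.}
In case (i), take $m=\lceil(C_{0}\nu)^{1/2}\rceil$ and
$T=\lceil\rme^{4m}\rceil$, so that $\lfloor\log T\rfloor=4m$. For large $\nu$,
\[
C_{0}\log(mN)\leq m\log3+O(\log m)\leq\log T,
\]
and $d\log T=(16+o(1))C_{0}\nu$. In case (ii), take $m=d/4$ and
$T=(mN)^{C_{0}}$. Then $\log T\geq d$ for large $\nu$, and
$d\log T\leq4C_{0}\nu\log3+O(1)$.

In both cases $T^{d}\leq\rme^{17C_{0}\nu}$ for large $\nu$. Put
$c=\delta_{0}/(25C_{0})$ and $d_{0}=\max\{8,C_{3}/c\}$. An algorithm running in
time $O(T^{cd})$ would let us decide satisfiability in time
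$O(T^{cd})=O(2^{\delta_{0}\nu})$. This contradicts \ref{hyp:E}.\qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}\label{sec:proof_dichotomy}

\paragraph{The quadratic loss.}
This part is the classical Yule--Walker argument, with a ridge term. We may take
$g(x)=x^{2}$. Let $\Gamma=(\EE X_{i}X_{j})_{0\leq i,j\leq d}$, so that
$R(\btheta)=a_{\btheta}'\Gamma a_{\btheta}$. Let $\hat\Gamma$ be the Toeplitz
matrix whose entry at lag $k$ is $T^{-1}\sum_{t=1}^{T-k}X_{t}X_{t+k}$. Two such
products at time distance at least $D+d$ are independent. Therefore, in operator
norm,
\[
\EE\|\hat\Gamma-\Gamma\|^{2}\leq3(d+1)^{2}(D+d)B^{4}/T.
\]
Put $\epsilon=1/\lceil T^{1/4}\rceil$. For $T\geq C(dBD)^{C}$ with $C$ large, we
have $\|\hat\Gamma-\Gamma\|\leq\epsilon$ with probability at least $2/3$.

Let $\bar\btheta$ minimise
$a_{\btheta}'(\hat\Gamma+\epsilon\,\mathrm{Id})a_{\btheta}$ over $\R^{d}$. It is
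found by solving a rational linear system. This quadratic form is the integral of
$|a_{\btheta}|^{2}$ against a positive density on the unit circle. Suppose that
$a_{\bar\btheta}$ had factors $1-\lambda z$ with $|\lambda|>1$. Replacing each of
them by $1-z/\bar\lambda$ keeps the polynomial real, and divides its modulus on
the circle by a constant larger than one. This contradicts minimality, so
$\bar\btheta\in s_{d}$. On the above event, for every $\btheta\in\Theta_{T}$,
\[
R(\bar\btheta)
\leq a_{\bar\btheta}'(\hat\Gamma+\epsilon\,\mathrm{Id})a_{\bar\btheta}
\leq a_{\btheta}'(\hat\Gamma+\epsilon\,\mathrm{Id})a_{\btheta}
\leq R(\btheta)+2\epsilon\log^{2}T.
\]
Thus $g$ is tractable with $\alpha=1/5$.

\paragraph{Two triples for a non-quadratic loss.}
Suppose that $g$ is not of the form $\gamma x^{2}$. By \ref{hyp:L}, it is then
not a polynomial of degree at most two. Let $\Lambda$ be a sum of three
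independent uniform variables on $[-\sigma_{0},\sigma_{0}]$, and put
$G_{0}(x)=\EE g(x+\Lambda)$. This function is convex and of class $C^{3}$, and it
tends to $g$ pointwise as $\sigma_{0}\to0$. We can thus fix a rational
$\sigma_{0}>0$ for which $G_{0}$ is not a polynomial of degree at most two. Then
$G_{0}'$ is not affine. Neither is $G_{0}''$, because a non-negative affine
function is constant.

If a continuous function $\varphi$ satisfies
$\varphi(e_{1})+\varphi(e_{2})+\varphi(e_{3})=3\varphi(0)$ for all rational
triples with zero sum, then $\varphi-\varphi(0)$ is additive, and $\varphi$ is
affine. Hence there are rational triples $\bm e^{1},\bm e^{2}$ with zero sum such
that the convex functions $G_{i}(x)=\frac13\sum_{k}G_{0}(x+e^{i}_{k})$ satisfy
\[
\mu_{1}:=(G_{1}-G_{0})'(0)\neq0,\qquad\mu_{2}:=(G_{2}-G_{0})''(0)\neq0.
\]
Put $G=(G_{0}+G_{1}+G_{2})/3$ and $\mu=G''(0)$. We have $\mu>0$, since
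$G_{0}''(0)$ and $G_{2}''(0)$ are non-negative and distinct. Fix an integer
$k_{1}$ with $-k_{1}\mu_{1}/\mu\geq4$, and write $-k_{1}\mu_{1}/\mu=s^{2}+3$ with
$s\geq1$. Let $k_{2}$ be the sign of $\mu_{2}$. The reduction below uses only the
rational constants $\sigma_{0},\bm e^{1},\bm e^{2},k_{1},k_{2}$, and never
evaluates $g$.

\paragraph{The process.}
We reduce from the maximum cut problem in simple graphs, which is NP-hard
\cite{GJS}. Given a graph on $m$ vertices with edge set $\mathcal{E}$, we must
minimise
\[
\mathcal{H}(\bm\chi)=\sum_{\{j,k\}\in\mathcal{E}}\chi_{j}\chi_{k}
\qquad\text{over }\bm\chi\in\{-1,1\}^{m}.
\]
Let $\bm\chi^{*}$ be a minimiser. As $\mathcal{H}$ has mean zero,
$\mathcal{H}(\bm\chi^{*})\leq0$. We assume that $m$ is large. All implied
constants depend only on $g$.

Let $\sigma=m^{-19}$ and $Q=m^{51}$. Define
\begin{align*}
p_{1}(\bphi)&=k_{1}\sigma\sum_{\iota\in I}\cos\phi_{\iota},\\
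p_{2}(\bphi)&=k_{2}m^{-12}\sum_{\{j,k\}\in\mathcal{E}}
(\cos\phi_{j-}-\cos\phi_{j+})(\cos\phi_{k-}-\cos\phi_{k+}).
\end{align*}
Both are at most $1/6$ in absolute value. The design has $b_{\iota}=\sigma$ for
all $\iota$, and the level $\Lambda$ defined above. Given $\bphi$, an independent
uniform variable selects the triple $\bm e^{1}$ with probability $1/3+p_{1}$, the
triple $\bm e^{2}$ with probability $1/3+p_{2}$, and $\bm0$ otherwise. Then
\[
\rho(\bw)=\EE G(y)+\EE[p_{1}(G_{1}-G_{0})(y)]+\EE[p_{2}(G_{2}-G_{0})(y)].
\]
The variables $y$, $p_{1}$ and $p_{2}$ are centred. Adding $\pi$ to all the
phases shows that $\EE[p_{1}y^{2}]=\EE[p_{2}y]=0$. By independence of the phases,
\begin{gather*}
\EE y^{2}=\frac{\sigma^{2}}{2}\|\bw\|^{2},\qquad
\EE[p_{1}y]=\frac{k_{1}\sigma^{2}}{2}\sum_{\iota}\re w_{\iota},\\
\EE[p_{2}y^{2}]=8k_{2}m^{-12}\sigma^{2}\sum_{\{j,k\}\in\mathcal{E}}U_{j}U_{k}.
\end{gather*}
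For $\|\bw\|_{\infty}\leq m$ we have $|y|^{3}=O(\sigma^{2}m^{-13})$. Also
$1/Q=\sigma^{2}m^{-13}$. We expand to second order in $y$ and apply
Lemma~\ref{lem:realisation}. For $\|\bw(\btheta)\|_{\infty}\leq m$, this gives
\begin{equation}\label{eq:ising}
R(\btheta)=R_{0}+\frac{\mu\sigma^{2}}{2}\big(\Psi(\btheta)+O(m^{-13})\big),\qquad
\Psi=\sum_{j=1}^{m}\psi_{j}+J\sum_{\{j,k\}\in\mathcal{E}}U_{j}U_{k},
\end{equation}
where $R_{0}$ does not depend on $\btheta$, $J=8|\mu_{2}|m^{-12}/\mu$, and
\begin{align}
\psi_{j}&=\tfrac12|w_{j+}-s^{2}-3|^{2}+\tfrac12|w_{j-}-s^{2}-3|^{2}-4s^{2}-4
\label{eq:psi1}\\
&=(V_{j}-s^{2})^{2}+4(U_{j}^{2}-V_{j})+(\im v_{j})^{2}+4(\im u_{j})^{2}.
\label{eq:psi2}
\end{align}
Under the constraint $V_{j}\leq U_{j}^{2}$, the function $\psi_{j}$ has exactly
two minimisers, with $U_{j}=\pm s$.

\paragraph{Recovering the cut.}
Suppose that $g$ is tractable. Take for $T$ a power of $m$ so large that
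Lemma~\ref{lem:realisation} applies, the guarantee of the algorithm applies, and
$T^{-\alpha}\leq1/Q$. Draw $X_{1:T}$ and run the algorithm. This takes time
polynomial in $m$.

Let $\btheta^{*}\in\Theta_{T}$ be the vector given by
Lemma~\ref{lem:geometry}(iii) for $\bm x=s\bm\chi^{*}$. It satisfies
$\|\bw(\btheta^{*})\|_{\infty}<m$ and
$\Psi(\btheta^{*})=Js^{2}\mathcal{H}(\bm\chi^{*})+O(m^{-13})$. With probability at
least $2/3$, we have $\bar\btheta\in s_{d}$ and
$R(\bar\btheta)\leq R(\btheta^{*})+1/Q$. By convexity, the same bound on $R$ holds
along the segment from $\btheta^{*}$ to $\bar\btheta$. By \eqref{eq:ising}, every
point of the segment with $\|\bw\|_{\infty}\leq m$ satisfies
\begin{equation}\label{eq:energy}
\Psi\leq Js^{2}\mathcal{H}(\bm\chi^{*})+O(m^{-13})\leq O(m^{-13}).
\end{equation}
On the other hand, the coupling term in $\Psi$ is $O(Jm^{4})=O(m^{-8})$ for
$\|\bw\|_{\infty}\leq m$. So \eqref{eq:psi1} gives $\Psi\geq m^{2}/2-O(m)$ when
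$\|\bw\|_{\infty}=m$. The segment therefore stays inside
$\{\|\bw\|_{\infty}<m\}$, and \eqref{eq:energy} holds at $\bar\btheta$.

At $\bar\btheta$, Lemma~\ref{lem:geometry}(ii) gives
$U_{j}^{2}-V_{j}\geq-1/Q$, and so $\psi_{j}\geq-4/Q$ for all $j$. By
\eqref{eq:energy}, $\sum_{j}\psi_{j}\leq O(m^{-8})$. Hence each $\psi_{j}$ is
$O(m^{-8})$, and \eqref{eq:psi2} yields
\[
V_{j}=s^{2}+O(m^{-4}),\qquad U_{j}^{2}=V_{j}+O(m^{-8}).
\]
Thus $U_{j}=s\chi_{j}+O(m^{-4})$, where $\chi_{j}$ is the sign of $U_{j}$. We
insert this in \eqref{eq:energy}, use $\sum_{j}\psi_{j}\geq-4m/Q$, and divide by
$Js^{2}$. The result is
\[
\mathcal{H}(\bm\chi)\leq\mathcal{H}(\bm\chi^{*})+O(1/m).
\]
Both values of $\mathcal{H}$ are integers, so $\bm\chi$ is a maximum cut. Since
$|U_{j}|\geq1/2$, the signs can be computed from $\bar\btheta$ in polynomial
time. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.\qed

\end{document}
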